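\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathsf T}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{How many weights recover a Pareto point? \\ A sharp counting theorem for Cobb-Douglas scalarization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

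\begin{abstract}
We consider convex optimization problems with $m\ge2$ objectives and a disagreement point whose constraints define a bounded set and satisfy the Slater condition. The benefits of a solution are its improvements over the disagreement point. Fix any solution with nonnegative benefits. We prove that, for $1\le s\le r-m+1$, at least $\binom{r-s}{m-1}$ of the positive integer weight vectors with sum $r$ lead to a Cobb-Douglas maximizer that retains the fraction $s/r$ of each of its benefits. Consequently, a uniformly random weight retains the fraction $t$ with probability at least $(1-t)^{m-1}$. Both bounds are attained. We then show that, for every $m\ge2$ and $\varepsilon>0$, the worst-case size of a smallest $\varepsilon$-Pareto set for the benefits is $(1+1/\varepsilon)^{m-1}$, up to a factor between $1/(7\sqrt m)$ and $em\log(em)$. Finally, when $mt$ exceeds an absolute constant, the integer lattice is optimal up to a constant power among fixed lists of positive Cobb-Douglas weights that work for all problems. For $t=(\log m)/m$, such a list needs $m^{\Theta(\log m)}$ weights, whereas $O(m^2\log m)$ random weights suffice with high probability on any given problem.
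\end{abstract}

\section{Introduction}

Scalarization replaces a multi-objective problem by a family of single-objective problems indexed by weights. Its classical theory asks whether each Pareto optimal point solves the scalarized problem for \emph{some} weight, see \cite{ehrgott}. In computations only finitely many weights can be tried. They are commonly taken from a \emph{simplex lattice} \cite{dd98} or drawn at \emph{random} \cite{paria,gz}, before the Pareto front is known. An existence theorem does not justify either practice, since the weights that come close to a given point may form a very small set. For the weighted sum this difficulty is well documented \cite{dd97}, and it has motivated methods that steer the weights according to the front, see e.g.\ \cite{surf}.

Lampariello, Sagratella, Sasso and Shikhman \cite{lsss} study scalarization by utility functions from microeconomics. They fix a disagreement point $a$ and maximize a utility of the benefits $a_j-f_j(x)$, $j=1,\ldots,m$. With the Cobb-Douglas utility, this is the weighted geometric mean approach of \cite{lootsma}, or the asymmetric Nash bargaining solution \cite{kalai}. They observe that, for positive weights, this utility acts as a barrier, so that the constraints $f(x)\le a$ need no explicit treatment. Their recovery theorems are of the existence type, with weights that depend on the point to be recovered.

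In this paper, we determine \emph{how many} Cobb-Douglas weights recover a given point to a given accuracy. Throughout, the problem is convex, and the set defined by $f(x)\le a$ is bounded and satisfies the Slater condition. Let $y(w)$ be the vector of benefits obtained with the weight $w$, and let $\widehat y$ be any attainable nonnegative vector of benefits. Our main result is that, for integers $1\le s\le r-m+1$,
\begin{equation}\label{eq:main}
\#\Big\{w\in\Z^m:\ w\ge\one,\ \ \sum_{j=1}^m w_j=r,\ \ y(w)\ge \frac sr\,\widehat y\Big\}\ \ge\ \binom{r-s}{m-1}.
\end{equation}
The right-hand side depends neither on the problem nor on the target. Equality holds for a vertex of a flat front, so curvature, kinks and bad scaling of the objectives never worsen the bound. The idea of the proof is to treat the weights as votes. Some of the votes are distributed arbitrarily. The others are apportioned according to the cost of the target at the prices that support $y(w)$. These prices depend on the votes, but a potential function shows that a consistent apportionment exists. Different choices of the arbitrary votes then lead to different weights.

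The paper proceeds as follows. In Section \ref{sec:lattice}, we prove \eqref{eq:main}, see Theorem \ref{th:count}, and obtain an explicit list of weights that approximates every Pareto front in our class, see Corollary \ref{cor:lattice}. Section \ref{sec:random} treats random weights, see Theorems \ref{th:random} and \ref{th:sample}. It also shows that the Leontief and CES utilities admit no comparable guarantee. In Section \ref{sec:optimal}, we prove lower bounds for arbitrary approximating sets, see Theorem \ref{th:size}, and for fixed lists of weights, see Theorem \ref{th:det}. Section \ref{sec:algo} deals with inexact solutions of the scalarized problems.

We now relate these results to earlier work. Our notion of approximation is the $\varepsilon$-Pareto set of Papadimitriou and Yannakakis \cite{py}, in which each attainable vector has to be nearly dominated by a \emph{single} member. Their bound on its size depends on the range of the objectives. The closest work is that of Compton, Lugosi, Mourtada, Qian and Zhivotovskiy \cite{compton}. They prove that every compact convex subset of $\R^m_+$ is dominated, up to an absolute factor $C_1$, by $C_2^m$ of its points, and they deduce range-independent bounds for $\varepsilon$-Pareto sets. We identify the base of the exponential for every approximation factor, with a matching lower bound. We also obtain such sets from weights chosen without looking at the problem. Approximation by the \emph{convex hull} of the computed points, as in \cite{dy,auu}, is a weaker requirement with a different rate, and is not our subject. Approximation by the solutions for \emph{all} weights of a scalarization is studied in \cite{helfrich}. The qualitative density of supported points goes back to \cite{abb} for linear utilities and appears in \cite{kardaras} for logarithmic ones. For random hypervolume scalarizations, Zhang \cite{zhang} proves a hypervolume regret of $O(N^{-1/(m+1)})$ after $N$ solves, without convexity and with constants depending on the ranges. He also gives a convex instance with the lower bound $\Omega(N^{-1/(m-1)})$. For convex problems we attain the latter exponent.

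Under the assumptions above, our contributions are the following.
\begin{itemize}
\item We prove the sharp inequality \eqref{eq:main}. In particular, at most $(e(1+1/\varepsilon))^{m-1}$ explicit weights yield an $\varepsilon$-Pareto set for every problem.
\item A uniformly random weight $\alpha$ satisfies $\Prob(y(\alpha)\ge t\widehat y)\ge(1-t)^{m-1}$. No other distribution of positive weights has this property for all problems, targets and levels $t$.
\item The worst-case size of a smallest $\varepsilon$-Pareto set is $(1+1/\varepsilon)^{m-1}$ up to factors polynomial in $m$, for all $\varepsilon>0$.
\item For $mt$ above an absolute constant, every fixed list of positive Cobb-Douglas weights that retains the fraction $t$ on all problems has size at least a constant power of that of the lattice. As a result, random weights can be superpolynomially more economical than every such list.
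\end{itemize}

Inequalities between vectors are componentwise. We write $\one=(1,\ldots,1)^\T$, $e_j$ for the $j$-th unit vector, $|v|=\sum_j|v_j|$, and $\|v\|$ for the Euclidean norm. Logarithms are natural, and $\log v$ is taken componentwise. We set $\Delta\triangleq\{\alpha\in\R^m_{++}:|\alpha|=1\}$ and $\Sigma\triangleq\{y\in\R^m_+:|y|\le1\}$.

\section{Scalarization with lattice weights}\label{sec:lattice}

We consider the problem
\begin{equation}\label{eq:mop}
\underset{x}{\mbox{minimize}}\quad f(x)\triangleq(f_1(x),\ldots,f_m(x))^\T\qquad\mbox{s.t.}\quad x\in K,
\end{equation}
where $m\ge2$, the set $K\subseteq\R^n$ is closed and convex, and each $f_j:\R^n\to\R$ is convex. As in \cite{lsss}, a disagreement point $a\in\R^m$ is given, and the set $\{x\in K:f(x)\le a\}$ is assumed to be bounded. We also assume the Slater condition, i.e.\ $f(\overline x)<a$ for some $\overline x\in K$. Then
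\[
Y\triangleq\{y\in\R^m_+:\ y\le a-f(x)\mbox{ for some }x\in K\}
\]
has the following properties.

\begin{definition}
A set $Y\subset\R^m_+$ is a benefit set if it is compact and convex, contains a positive vector, and $0\le y'\le y\in Y$ implies $y'\in Y$.
\end{definition}

Conversely, each benefit set arises from a problem \eqref{eq:mop}, namely with $K=Y$, $f(x)=-x$ and $a=0$. For $w\in\R^m_{++}$, the Cobb-Douglas scalarization is
\begin{equation}\label{eq:cd}
\underset{x}{\mbox{maximize}}\quad h_w(x)\triangleq\prod_{j=1}^m(a_j-f_j(x))^{w_j}\qquad\mbox{s.t.}\quad x\in K,\ \ f(x)\le a.
\end{equation}
By strict concavity of the logarithm, $\prod_jy_j^{w_j}$ has a unique maximizer $y(w)$ on $Y$. It is positive, and it is a maximal element of $Y$. The solutions of \eqref{eq:cd} are exactly the points $x\in K$ with $a-f(x)=y(w)$. They are Pareto optimal and satisfy $f(x)<a$. The vector $y(w)$ depends only on $w/|w|$. It is continuous in $w$, by uniqueness and the compactness of $Y$. For $Y=\Sigma$ we have $y(w)=w/|w|$.

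\begin{definition}
Let $t\in(0,1)$. A finite set $B\subseteq Y$ is a $t$-cover of $Y$ if for every $\widehat y\in Y$ some $y\in B$ satisfies $y\ge t\widehat y$. A finite set $A\subset\R^m_{++}$ of weights is $t$-universal if $\{y(w):w\in A\}$ is a $t$-cover of every benefit set in $\R^m$.
\end{definition}

For $t=1/(1+\varepsilon)$, a $t$-cover is an $\varepsilon$-Pareto set for the benefits in the sense of \cite{py}. In terms of \eqref{eq:mop}, it provides, for each $\widehat x\in K$ with $f(\widehat x)\le a$, a point $x\in K$ with
\[
f(x)\le f(\widehat x)+(1-t)\big(a-f(\widehat x)\big).
\]

\begin{remark}
Some loss is unavoidable with positive weights. Let $K$ be the unit disc, $f(x)=-x$ and $a=(1,1)^\T$. The point $(1,0)^\T$ is Pareto optimal and satisfies $f(x)<a$. However, for every positive $w$, the function $h_w$ has a nonzero derivative along the circle at this point. Thus the exact recovery asserted in \cite[Theorem 3.7(ii)]{lsss} needs an additional hypothesis, such as proper efficiency. We do not use that assertion.
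\end{remark}

With each weight $w$ we associate the prices
\[
p_j(w)\triangleq\frac{w_j}{|w|\,y_j(w)},\qquad j=1,\ldots,m.
\]
The next lemma is the standard duality for logarithmic utility, cf.\ \cite{cklms}.

\begin{lemma}\label{lem:price}
For all $w,w'\in\R^m_{++}$, the following statements hold:
\begin{itemize}
\item[(i)] $p(w)^\T y\le1$ for all $y\in Y$;
\item[(ii)] $w^\T\log p(w')\le w^\T\log p(w)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The optimality condition at $y(w)$ reads $\sum_jw_j(y_j-y_j(w))/y_j(w)\le0$ for all $y\in Y$.

(ii) By Jensen's inequality and (i),
\[
\sum_{j}\frac{w_j}{|w|}\log\frac{p_j(w')}{p_j(w)}\le\log\sum_j\frac{w_j}{|w|}\,\frac{p_j(w')}{p_j(w)}=\log\big(p(w')^\T y(w)\big)\le0.\qedhere
\]
\end{proof}

For an integer $r\ge m$, the lattice of positive weights is
\[
\Lambda_r\triangleq\{w\in\Z^m:\ w\ge\one,\ |w|=r\},\qquad\#\Lambda_r=\binom{r-1}{m-1}.
\]
We need a rule for rounding real vectors to this lattice. Fix an integer $s\ge1$ and a linear order on $\Lambda_{s+m-1}$. For $q\in\R^m_{++}$, let $v(q)$ be the first maximizer, in this order, of
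\[
G(v,q)\triangleq v^\T\log q-\sum_{j=1}^m\log\big((v_j-1)!\big),\qquad v\in\Lambda_{s+m-1}.
\]
This is Adams's method of apportionment \cite{by}, with a fixed rule for breaking ties.

\begin{lemma}\label{lem:adams}
If $q\in\R^m_{++}$ and $|q|\le1$, then $v(q)\ge sq$.
\end{lemma}
\begin{proof}
Put $v=v(q)$ and fix $j$. If $i\ne j$ and $v_i\ge2$, then moving one unit from $v_i$ to $v_j$ does not increase $G$. This means
\[
q_j(v_i-1)\le q_iv_j.
\]
The same inequality is trivial if $v_i=1$. Sum over $i\neq j$ and add $q_jv_j$ to both sides. Since $|v|-(m-1)=s$, we obtain $q_js\le|q|\,v_j\le v_j$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:count}
Let $Y$ be a benefit set, $\widehat y\in Y$, and let $r,s$ be integers with $1\le s\le r-m+1$. Then
\[
\#\Big\{w\in\Lambda_r:\ y(w)\ge\frac sr\,\widehat y\Big\}\ge\binom{r-s}{m-1}.
\]
Equality holds for $Y=\Sigma$ and $\widehat y=e_1$.
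\end{theorem}
\begin{proof}
Assume first that $\widehat y>0$. Define $q(w)\in\R^m_{++}$ by $q_j(w)\triangleq p_j(w)\widehat y_j$. Lemma \ref{lem:price} gives
\begin{equation}\label{eq:q}
|q(w)|\le1,\qquad w^\T\log q(w')\le w^\T\log q(w)\qquad\mbox{for all }w,w'\in\R^m_{++}.
\end{equation}
The set $R\triangleq\{b\in\Z^m:b\ge0,\ |b|=r-s-m+1\}$ has $\binom{r-s}{m-1}$ elements. We claim that for each $b\in R$ there is $w\in\Lambda_r$ with
\begin{equation}\label{eq:fix}
w=b+v(q(w)).
\end{equation}
To see this, consider on $\Lambda_{s+m-1}$ the function
\[
H(v)\triangleq(b+v)^\T\log q(b+v)-\sum_{j=1}^m\log\big((v_j-1)!\big).
\]
Let $v^*$ be its first maximizer, and set $w=b+v^*\in\Lambda_r$. For every $v\in\Lambda_{s+m-1}$, the second inequality in \eqref{eq:q} yields
\begin{align*}
H(v^*)\ \ge\ H(v)\ &\ge\ (b+v)^\T\log q(w)-\sum_j\log\big((v_j-1)!\big)\\
&=\ H(v^*)+G(v,q(w))-G(v^*,q(w)).
\end{align*}
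Hence $v^*$ maximizes $G(\cdot,q(w))$. Moreover, any other maximizer of $G(\cdot,q(w))$ also maximizes $H$, and therefore comes after $v^*$. Thus $v^*=v(q(w))$, which is \eqref{eq:fix}.

By \eqref{eq:fix}, the vector $b=w-v(q(w))$ is determined by $w$. So different elements of $R$ give different weights. For each of these weights, Lemma \ref{lem:adams} implies
\[
w_j\ge v_j(q(w))\ge s\,q_j(w)=\frac{s\,w_j\,\widehat y_j}{r\,y_j(w)},\qquad j=1,\ldots,m,
\]
that is, $y(w)\ge(s/r)\widehat y$.

A general $\widehat y\in Y$ is the limit of a sequence of positive vectors in $Y$. Along a subsequence, the set of successful weights in the finite set $\Lambda_r$ is constant. These weights are also successful for the limit.

Finally, for $Y=\Sigma$ and $\widehat y=e_1$ the condition is $w_1\ge s$. Exactly $\binom{r-s}{m-1}$ elements of $\Lambda_r$ satisfy it.
\end{proof}

The extreme case $s=r-m+1$ gives an explicit universal set. For $t\in(0,1)$, put
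\[
r(t)\triangleq\Big\lceil\frac{m-1}{1-t}\Big\rceil\ge m.
\]

\begin{corollary}\label{cor:lattice}
The lattice $\Lambda_r$ is $t$-universal if and only if $t\le1-(m-1)/r$. In particular, $\Lambda_{r(t)}$ is $t$-universal, and
\[
\#\Lambda_{r(t)}\le\Big(\frac e{1-t}\Big)^{m-1}.
\]
\end{corollary}
\begin{proof}
Sufficiency is Theorem \ref{th:count} with $s=r-m+1$. Necessity follows from $Y=\Sigma$ and $\widehat y=e_1$, because $w_1\le r-m+1$ on $\Lambda_r$. For the size, use $\binom{r-1}{m-1}\le\big(e\frac{r-1}{m-1}\big)^{m-1}$ and $r(t)-1<\frac{m-1}{1-t}$.
\end{proof}

For $r=m$, this is the familiar fact that the symmetric Nash solution gives each player at least $1/m$ of their largest possible benefit. For $m=2$, the $N$ weights $(i,N+1-i)$, $i=1,\ldots,N$, give a $(1/N)$-Pareto set of every problem in our class.

\begin{remark}
In a Fisher market with monotone, concave and positively homogeneous utilities, the equilibrium utilities for the budgets $w$ maximize the Cobb-Douglas product \cite{eisenberg}. Theorem \ref{th:count} is then a quantitative second welfare theorem. Given any allocation, at least $\binom{r-s}{m-1}$ of the ways to distribute $r$ coins, with at least one for each buyer, leave every buyer with at least the fraction $s/r$ of their utility in that allocation.
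\end{remark}

\section{Scalarization with random weights}\label{sec:random}

We first pass to the limit of fine lattices. Afterwards, we examine the other utility functions considered in \cite{lsss}.

\subsection{Cobb-Douglas utility function}

\begin{theorem}\label{th:random}
Let $\alpha$ be uniformly distributed on $\Delta$. The following statements hold:
\begin{itemize}
\item[(i)] for every benefit set $Y$, every $\widehat y\in Y$ and every $t\in(0,1)$,
\[
\Prob\big(y(\alpha)\ge t\widehat y\big)\ge(1-t)^{m-1};
\]
\item[(ii)] equality holds if $Y=\Sigma$ and $|\widehat y|=1$;
\item[(iii)] no other probability distribution on $\Delta$ satisfies (i).
\end{itemize}
\end{theorem}
\begin{proof}
(i) The set $E\triangleq\{\alpha\in\Delta:y(\alpha)\ge t\widehat y\}$ is relatively closed in $\Delta$. Hence it differs from its closure by a null set. The uniform distributions on $\Lambda_r/r$ converge weakly to the uniform distribution on the closed simplex. Apply Theorem \ref{th:count} with $s=\lceil tr\rceil$, which is admissible for large $r$. The portmanteau theorem gives
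\[
\Prob(\alpha\in E)\ge\limsup_{r\to\infty}\binom{r-\lceil tr\rceil}{m-1}\Big/\binom{r-1}{m-1}=(1-t)^{m-1}.
\]

(ii) Here $y(\alpha)=\alpha$, so $E$ coincides with $t\widehat y+(1-t)\Delta$ up to a null set.

(iii) Let $\mu$ satisfy (i), and take $Y=\Sigma$ and $\widehat y\in\Delta$. The closed homothets $\widehat y+(1-t)(\overline\Delta-\widehat y)$ shrink regularly to $\widehat y$ as $t\to1$. Each of them has $\mu$-measure at least its uniform measure. By the Lebesgue differentiation theorem, the absolutely continuous part of $\mu$ has density at least $1$ almost everywhere with respect to the uniform distribution. Since $\mu$ has total mass $1$, it is uniform.
\end{proof}

\begin{remark}
If $Y$ is known, the probability $(1-t)^{m-1}$ is easy to obtain. One samples uniformly from the projection of $Y$ onto the first $m-1$ coordinates, and then maximizes the last coordinate. This succeeds on the projection of $t\widehat y+(1-t)Y$, as in the homothety argument for universal portfolios \cite{bk}. The content of Theorem \ref{th:random} is that one distribution of weights achieves the same probability on all benefit sets.
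\end{remark}

Next, we show that a sample of weights recovers all targets simultaneously. We also bound the hypervolume that it misses, with $a$ as the reference point.

\begin{theorem}\label{th:sample}
Let $Y$ be a benefit set, and let $\alpha^1,\ldots,\alpha^N$ be independent and uniform on $\Delta$. The following statements hold:
\begin{itemize}
\item[(i)] for $t,\gamma\in(0,1)$, the points $y(\alpha^i)$ form a $t$-cover of $Y$ with probability at least $1-\gamma$, provided that
\[
N\ge\frac{e}{(1-t)^{m-1}}\Big((m-1)\log\frac{em}{1-t}+\log\frac1\gamma\Big);
\]
\item[(ii)] the set $D\triangleq\{z\in\R^m_+:z\le y(\alpha^i)\mbox{ for some }i\}$ satisfies
\[
\frac{\E\vol(Y\setminus D)}{\vol(Y)}\le\int_0^1mt^{m-1}\big(1-(1-t)^{m-1}\big)^N\,dt\le m\,N^{-1/(m-1)},
\]
and the first inequality is an equality for $Y=\Sigma$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Put $\delta=1-t$. By Corollary \ref{cor:lattice}, there is a $(1-\delta/m)$-cover $B$ of $Y$ with at most $(em/\delta)^{m-1}$ points. Call $z\in B$ \emph{missed} if no $i$ satisfies $y(\alpha^i)\ge(t+\delta/m)z$. By Theorem \ref{th:random}, each $i$ satisfies this inequality with probability at least
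\[
\delta^{m-1}(1-1/m)^{m-1}\ge\delta^{m-1}/e.
\]
Thus the number $M$ of missed points obeys
\begin{equation}\label{eq:missed}
\E M\le(em/\delta)^{m-1}\exp\big(-N\delta^{m-1}/e\big).
\end{equation}
We have $(t+\delta/m)(1-\delta/m)=t+(\delta/m)(\delta-\delta/m)\ge t$. Therefore, the sample together with the missed points is a $t$-cover. Under the stated condition on $N$, we have $\Prob(M\ge1)\le\E M\le\gamma$.

(ii) For $z\in Y$, let $t(z)\triangleq\min\{t\ge0:z\in tY\}$. If $z$ is uniform on $Y$, then $t(z)$ has density $mt^{m-1}$ on $(0,1)$. For fixed $z$ with $t=t(z)\in(0,1)$, apply Theorem \ref{th:random} to $\widehat y=z/t$. This gives $\Prob(z\notin D)\le(1-(1-t)^{m-1})^N$, with equality for $\Sigma$. Fubini's theorem proves the first inequality and the equality case. The integral is at most
\[
m\int_0^\infty e^{-N\delta^{m-1}}d\delta=m\,\Gamma\Big(1+\frac1{m-1}\Big)N^{-1/(m-1)}\le m\,N^{-1/(m-1)}.\qedhere
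\]
\end{proof}

\subsection{Leontief and CES utility functions}

The Leontief utility is $\min_j\alpha_jy_j$. Up to an increasing transformation, the CES utility is $(\sum_j\alpha_jy_j^\rho)^{1/\rho}$, where $\rho\le1$ and $\rho\ne0$. It includes the weighted sum as the case $\rho=1$. With these utilities, weights chosen in advance give no guarantee at any level $t$.

\begin{proposition}
Fix the Leontief utility or a CES utility, a probability distribution of weights on $\Delta$, and $t\in(0,1)$. For every $\gamma>0$, there are a benefit set $Y$ and $\widehat y\in Y$ such that, with probability at least $1-\gamma$, no maximizer $y$ of the utility on $Y$ satisfies $y\ge t\widehat y$.
\end{proposition}
\begin{proof}
For $\eta>0$, let $Y=\{(\eta z_1,z_2,\ldots,z_m)^\T:z\in\Sigma\}$, and let $\widehat y$ correspond to $z=\one/m$. Fix $\alpha\in\Delta$. The maximizer satisfies $z_1/z_2=\alpha_2/(\eta\alpha_1)$ in the Leontief case, and
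\[
z_1/z_2=(\eta^\rho\alpha_1/\alpha_2)^{1/(1-\rho)}
\]
in the CES case with $\rho<1$. For $\rho=1$ and small $\eta$, every maximizer has $z_1=0$. In all cases, $\min\{z_1,z_2\}\to0$ as $\eta\to0$. So, for each $\alpha$, the condition $z\ge t\one/m$ fails for all sufficiently small $\eta$. The assertion follows by dominated convergence.
\end{proof}

This obstruction is caused by scaling. It does not apply to methods that first estimate the ranges of the objectives.

\section{Optimality of the bounds}\label{sec:optimal}

We compare the preceding guarantees with two benchmarks. The first is the best approximation that can be selected with full knowledge of the problem. The second is the best fixed list of weights.

\subsection{The size of approximate Pareto sets}

The next lemma shows that knowledge of the problem can improve the worst-case probability in Theorem \ref{th:random} by a factor of at most $7\sqrt m$.

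\begin{lemma}\label{lem:lower}
Let $t\in(0,1)$. If a random point $y\in\Sigma$ satisfies $\Prob(y\ge t\widehat y)\ge\theta$ for all $\widehat y\in\Sigma$, then
\[
\theta\le7\sqrt m\,(1-t)^{m-1}.
\]
\end{lemma}
\begin{proof}
Let $k\ge1$ be an integer. Equip $(\{1,\ldots,m\}\times\R_+)^k$ with the product $\mu$ of counting and Lebesgue measures. With an element $((j_1,\xi_1),\ldots,(j_k,\xi_k))$ we associate the vector $z\in\R^m_+$ given by
\[
z_j\triangleq\max\{\xi_i:j_i=j\},
\]
where the maximum of the empty set is $0$. For every $y\in\Sigma$, we have $\mu\{z\le y\}=|y|^k\le1$.

We compute $\mu\{|z|\le t\}$. Fix the labels $j_1,\ldots,j_k$, and suppose that the label $j$ occurs $k_j$ times. For $k_j\ge1$, the coordinate $z_j$ has density $k_jz_j^{k_j-1}$. By Dirichlet's integral, these labels contribute $t^k\prod_jk_j!/k!$. There are $k!/\prod_jk_j!$ label sequences with the given multiplicities, and $\binom{k+m-1}{k}$ choices of multiplicities. Hence
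\[
\mu\{|z|\le t\}=\binom{k+m-1}{k}t^k.
\]
Each $z$ with $|z|\le t$ satisfies $\Prob(y\ge z)\ge\theta$. Fubini's theorem therefore gives
\begin{equation}\label{eq:nb}
\theta\binom{k+m-1}{k}t^k\le1,
\end{equation}
and this is also true for $k=0$.

The numbers $\binom{k+m-1}{k}t^k(1-t)^m$, $k\ge0$, form a negative binomial distribution with standard deviation $\sigma=\sqrt{mt}/(1-t)$. By Chebyshev's inequality, at most $4\sigma+1$ integers carry a total mass of at least $3/4$. One of them has mass at least $3/(16\sigma+4)$. For this $k$, \eqref{eq:nb} gives
\[
\theta\le\frac43(4\sigma+1)(1-t)^m=\frac43\big(4\sqrt{mt}+1-t\big)(1-t)^{m-1}\le7\sqrt m\,(1-t)^{m-1}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:size}
For all $m\ge2$ and $t\in(0,1)$, the following statements hold:
\begin{itemize}
\item[(i)] every benefit set in $\R^m$ has a $t$-cover that consists of at most
\[
em\log(em)\,(1-t)^{-(m-1)}
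\]
points of the form $y(w)$;
\item[(ii)] every $t$-cover of $\Sigma$ has at least $(1-t)^{-(m-1)}/(7\sqrt m)$ points.
\end{itemize}
\end{theorem}
\begin{proof}
(i) We complete a random sample, as in Rogers's covering argument \cite{rogers}. In the proof of Theorem \ref{th:sample}(i), take
\[
N=\big\lceil e(m-1)\log(em)\,\delta^{-(m-1)}\big\rceil.
\]
By \eqref{eq:missed}, some sample misses at most $\delta^{-(m-1)}$ points of $B$. These points are also of the form $y(w)$. Adding them gives a $t$-cover of size at most $\big(e(m-1)\log(em)+2\big)\delta^{-(m-1)}$, and $2\le e\log(em)$.

(ii) Apply Lemma \ref{lem:lower} to a uniformly chosen member of the cover.
\end{proof}

For $t=1/(1+\varepsilon)$, we have $1/(1-t)=1+1/\varepsilon$, which gives the form stated in the introduction.

\begin{remark}
Theorem \ref{th:size}(i) and Corollary \ref{cor:lattice} apply to any nonempty compact convex set $Q\subset\R^m_+$. Delete the coordinates that vanish on $Q$; if at most one remains, a single point suffices. Otherwise, let $Y$ consist of the nonnegative vectors below some point of $Q$. The points $y(w)$ are maximal in $Y$, so they belong to $Q$. Hence, for each fixed ratio $\tau>1$, the worst-case size of a $\tau$-ratio cover in the sense of \cite{compton} is $\big(\frac{\tau}{\tau-1}+o(1)\big)^m$ as $m\to\infty$.
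\end{remark}

\subsection{Fixed lists of weights}

For small $t$, the lattice $\Lambda_{r(t)}$ is much larger than the covers in Theorem \ref{th:size}. We show that no other fixed list of weights removes this gap. The numerical constants below have not been optimized.

\begin{theorem}\label{th:det}
There are absolute constants $t_0,c,C>0$ such that the following statements hold:
\begin{itemize}
\item[(i)] if $t\le t_0$ and $k\triangleq\lfloor mt/300\rfloor\ge1$, then every $t$-universal set has more than $t^{-k/72}$ elements;
\item[(ii)] if $t\in(0,1)$ and $mt\ge C$, then every $t$-universal set has at least $(\#\Lambda_{r(t)})^c$ elements.
\end{itemize}
\end{theorem}

Given a short list, we construct a linear problem and a single target that all of its weights miss. Each weight is assigned a few objectives that it values little, and these are made expensive. The difficulty is that the actual prices are mixtures of the assigned ones. We therefore arrange that only similar weights enter a mixture with substantial mass, and that similar weights share most of their expensive objectives. The first property comes from the following lemma.

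\begin{lemma}\label{lem:g}
To each $\alpha\in\Delta$ one can assign $g^\alpha\in[1,2]^m$ and $\lambda_\alpha\in(0,4/m]$ such that $\|g^\alpha-\one\|^2=m/4$ and:
\begin{itemize}
\item[(i)] if $g^\alpha_j<2$, then $\alpha_j\le2\lambda_\alpha$;
\item[(ii)] for all $\beta\in\Delta$, \ $\displaystyle\sum_{j}\alpha_j\frac{g^\beta_j}{g^\alpha_j}\le1-\frac{\lambda_\alpha}2\|g^\beta-g^\alpha\|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
For $\lambda>0$, let $g_j$ be the maximizer of $\alpha_j\log g_j-\frac\lambda2(g_j-1)^2$ on $[1,2]$. The vector $g$ is continuous in $\lambda$. It equals $2\cdot\one$ for small $\lambda$ and tends to $\one$ as $\lambda\to\infty$. Choose $\lambda_\alpha=\lambda$ so that $\|g-\one\|^2=m/4$, and set $g^\alpha=g$. The optimality conditions are
\[
\alpha_j/g_j\ge\lambda(g_j-1),\qquad\mbox{with equality if }g_j<2.
\]
They imply (i), and also $1\ge\lambda\sum_jg_j(g_j-1)\ge\lambda m/4$. Since $g^\beta_j\le2$, they further imply
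\[
\sum_j\frac{\alpha_j}{g_j}(g^\beta_j-g_j)\le\lambda(g-\one)^\T(g^\beta-g)=-\frac\lambda2\|g^\beta-g\|^2.
\]
The last equality uses $\|g^\beta-\one\|=\|g-\one\|$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:det}]
(i) Put $L\triangleq t^{-1/9}$, and choose $t_0$ so that $L\ge10^5$. Let $A\subset\Delta$ be nonempty with $\#A\le L^{k/8}=t^{-k/72}$. We show that $A$ is not $t$-universal.

\emph{Step 1: selecting the objectives.} Let $J$ contain each index $j\in\{1,\ldots,m\}$ with probability $kL/m$, which is at most $1$. Let $\tau_1,\ldots,\tau_m$ be uniform on $[1,2]$. All these choices are independent. For $\alpha\in A$, define
\[
I_\alpha\triangleq\{j\in J:g^\alpha_j<\tau_j\},\qquad H_\alpha\triangleq\{j\in J:\alpha_j>L^2/m\}.
\]
Call $\alpha,\beta\in A$ \emph{close} if $\|g^\alpha-g^\beta\|^2\le m/L^4$. We claim that, with positive probability,
\begin{equation}\label{eq:events}
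\#J\le2kL,\qquad\#I_\alpha\ge k,\qquad\#H_\alpha\le k,\qquad\#(I_\alpha\,\triangle\,I_\beta)<k/2
\end{equation}
for all $\alpha\in A$ and all $\beta\in A$ close to $\alpha$. Here $\triangle$ denotes the symmetric difference.

The first inequality fails with probability at most $1/2$, by Markov's inequality. Each of the other cardinalities is a sum $X$ of independent Bernoulli variables. We use the Chernoff bounds
\[
\Prob(X\le\E X/2)\le e^{-\E X/8},\qquad\Prob(X\ge\xi)\le(e\,\E X/\xi)^\xi\quad\mbox{for }\xi>0,\ \xi\ge\E X.
\]
By the Cauchy--Schwarz inequality, $|g^\alpha-\one|\le m/2$, and $|g^\alpha-g^\beta|\le m/L^2$ for close pairs. Moreover, at most $m/L^2$ components of $\alpha$ exceed $L^2/m$. Hence
\[
\E\#I_\alpha=\frac{kL}m\sum_j(2-g_j^\alpha)\ge\frac{kL}2,\qquad\E\#H_\alpha\le\frac kL,\qquad\E\#(I_\alpha\triangle I_\beta)=\frac{kL}m|g^\alpha-g^\beta|\le\frac kL.
\]
The probability that any of the last three conditions in \eqref{eq:events} fails is therefore at most
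\[
L^{k/8}e^{-kL/16}+L^{k/8}(e/L)^k+L^{k/4}(2e/L)^{k/2}<\frac12.
\]
This proves the claim. We fix an outcome that satisfies \eqref{eq:events}.

Let $S_\alpha$ consist of the $k$ smallest indices in $I_\alpha$. Then
\begin{equation}\label{eq:overlap}
\#(S_\alpha\cap S_\beta)\ge k/2\qquad\mbox{whenever $\alpha$ and $\beta$ are close.}
\end{equation}
Indeed, by symmetry we may assume $\max S_\alpha\le\max S_\beta$. Then $S_\alpha\cap I_\beta\subseteq S_\beta$, and fewer than $k/2$ elements of $S_\alpha$ lie outside $I_\beta$.

\emph{Step 2: the problem and the target.} For $\beta\in A$, set
\[
q^\beta_j\triangleq\begin{cases}L\,g^\beta_j&\mbox{if }j\in S_\beta\cup H_\beta,\\ g^\beta_j&\mbox{otherwise.}\end{cases}
\]
Consider the benefit set
\[
Y\triangleq\{y\in\R^m_+:(q^\beta)^\T y\le1\mbox{ for all }\beta\in A\}.
\]
Let $\widehat y_j\triangleq1/(8kL)$ for $j\in J$, and $\widehat y_j\triangleq0$ otherwise. By \eqref{eq:events}, $\sum_{j\in J}q^\beta_j\le2(2kL+2kL)$ for all $\beta\in A$. So $\widehat y\in Y$. Since $k\le mt/300$, we also have
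\begin{equation}\label{eq:target}
t\widehat y_j\ge\frac{300}{8mL}>\frac{32}{mL},\qquad j\in J.
\end{equation}

\emph{Step 3: every weight misses the target.} Fix $\alpha\in A$, and write $p=p(\alpha)$ and $\lambda=\lambda_\alpha$. Since $y(\alpha)>0$, the KKT conditions give $p=\sum_{\beta\in A}\mu_\beta q^\beta$, with multipliers $\mu_\beta\ge0$ supported on the active constraints. Multiplying by $y(\alpha)$ shows that $\sum_\beta\mu_\beta=1$. In particular, $p\ge\one$. By Lemma \ref{lem:g}(i),
\begin{equation}\label{eq:victim}
y_j(\alpha)=\alpha_j/p_j\le2\lambda/p_j,\qquad j\in S_\alpha.
\end{equation}
If $\lambda\le1/(mL)$, then \eqref{eq:target} and \eqref{eq:victim} already give $y_j(\alpha)<t\widehat y_j$ for $j\in S_\alpha$. So let $\lambda>1/(mL)$.

We have $\sum_j\alpha_jq^\alpha_j/p_j=(q^\alpha)^\T y(\alpha)\le1$. By the Cauchy--Schwarz inequality, it follows that
\begin{equation}\label{eq:cs}
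1\le\sum_j\alpha_j\frac{p_j}{q^\alpha_j}=\sum_{\beta\in A}\mu_\beta\sum_j\alpha_j\frac{q^\beta_j}{q^\alpha_j}.
\end{equation}
For $j\notin J$ and for $j\in H_\alpha$, we have $q^\beta_j/q^\alpha_j\le g^\beta_j/g^\alpha_j$. At most $2kL$ indices remain, and each of them satisfies $\alpha_j\le L^2/m$ and $q^\beta_j/q^\alpha_j\le2L$. Thus Lemma \ref{lem:g}(ii) yields
\[
\sum_j\alpha_j\frac{q^\beta_j}{q^\alpha_j}\le1-\frac\lambda2\|g^\beta-g^\alpha\|^2+\frac{4kL^4}m.
\]
Inserting this into \eqref{eq:cs}, we get
\[
\sum_{\beta\in A}\mu_\beta\|g^\beta-g^\alpha\|^2\le\frac{8kL^4}{\lambda m}\le8kL^5.
\]
Hence the weights $\beta$ that are not close to $\alpha$ have total $\mu$-mass at most
\[
8kL^9/m\le8tL^9/300<1/2.
\]
For each close $\beta$, \eqref{eq:overlap} gives $\sum_{j\in S_\alpha}q^\beta_j\ge kL/2$. Therefore $\sum_{j\in S_\alpha}p_j\ge kL/4$, and some $j\in S_\alpha$ has $p_j\ge L/4$. For this $j$, \eqref{eq:victim}, the bound $\lambda\le4/m$ and \eqref{eq:target} imply
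\[
y_j(\alpha)\le\frac{32}{mL}<t\widehat y_j.
\]
So no $\alpha\in A$ satisfies $y(\alpha)\ge t\widehat y$.

(ii) Let $r=r(t)$, and take $C\ge300$. Suppose first that $t\le t_0$. Then $r-1\le2m$ and $r-m\le2mt$. The function $i\mapsto(2em/i)^i$ is increasing on $(0,2m]$, so
\[
\#\Lambda_r=\binom{r-1}{r-m}\le(e/t)^{2mt}\le t^{-4mt}.
\]
Since $k\ge mt/600$, the assertion follows from (i).

Suppose now that $t>t_0$, and put $\ell\triangleq(m-1)\log\frac1{1-t}\ge(m-1)t_0$. Corollary \ref{cor:lattice} gives $\log\#\Lambda_r\le(1+1/t_0)\ell$. By Theorem \ref{th:size}(ii), any $t$-universal set $A$ satisfies $\log\#A\ge\ell-\log(7\sqrt m)$. This is at least $\ell/2$ once $m$ exceeds an absolute constant. Since $m\ge mt\ge C$, it suffices to choose $C$ large enough.
\end{proof}

Combining the bounds, we obtain a separation between fixed and random weights.

\begin{corollary}
Let $t=(\log m)/m$ and $m\to\infty$. The smallest $t$-universal set has $m^{\Theta(\log m)}$ elements. In contrast, on any given benefit set, $O(m^2\log m)$ independent uniform weights yield a $t$-cover with probability at least $1-e^{-m}$.
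\end{corollary}
\begin{proof}
The first statement follows from Theorem \ref{th:det}(i), Corollary \ref{cor:lattice}, and the bound $\#\Lambda_{r(t)}\le t^{-4mt}$ proved above. The second follows from Theorem \ref{th:sample}(i), since $(1-t)^{-(m-1)}=O(m)$.
\end{proof}

\section{Algorithmic developments}\label{sec:algo}

The guarantees are stable under inexact solution of \eqref{eq:cd}. The required tolerance depends only on the weight and on the desired accuracy.

\begin{proposition}\label{prop:inexact}
Let $\alpha\in\Delta$ and $\eta\in(0,1)$, and let $x^*$ solve \eqref{eq:cd} for the weight $\alpha$. If $x\in K$ satisfies $f(x)<a$ and
\begin{equation}\label{eq:tol}
\log h_\alpha(x^*)-\log h_\alpha(x)\le\frac{\eta^2}2\min_j\alpha_j,
\end{equation}
then $a-f(x)\ge(1-\eta)\,y(\alpha)$.
\end{proposition}
\begin{proof}
Put $z_j\triangleq(a_j-f_j(x))/y_j(\alpha)>0$. Lemma \ref{lem:price}(i) gives $\sum_j\alpha_j(z_j-1)\le0$. Together with \eqref{eq:tol}, this implies
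\[
\sum_j\alpha_j(z_j-1-\log z_j)\le\frac{\eta^2}2\min_j\alpha_j.
\]
All summands are nonnegative, and $z_j-1-\log z_j\ge(1-z_j)^2/2$ if $z_j\le1$. Hence $z_j\ge1-\eta$ for all $j$.
\end{proof}

\begin{algorithm}[h]
\caption{Computation of an approximate Pareto set for \eqref{eq:mop}\label{alg}}
\KwData{$t,\eta,\gamma\in(0,1)$, and $x^0\in K$ with $f(x^0)<a$}
Set $A=\Lambda_{r(t)}/r(t)$, or let $A$ consist of $N$ independent uniform weights with $N$ as in Theorem \ref{th:sample}(i)\;
\For{$\alpha\in A$}{
Starting from $x^0$, compute $x^\alpha\in K$ with $f(x^\alpha)<a$ that satisfies \eqref{eq:tol}\;
}
\Return $\{x^\alpha:\alpha\in A\}$\;
\end{algorithm}

\begin{theorem}
The vectors $a-f(x^\alpha)$, $\alpha\in A$, produced by Algorithm \ref{alg} form a $(1-\eta)t$-cover of $Y$. This holds always for the lattice, and with probability at least $1-\gamma$ for the random weights.
\end{theorem}
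\begin{proof}
Combine Proposition \ref{prop:inexact} with Corollary \ref{cor:lattice} or Theorem \ref{th:sample}(i).
\end{proof}

\begin{remark}
The subproblems in Algorithm \ref{alg} are independent, and all weights are positive. If the objectives have locally Lipschitz gradients, one can thus use the projected gradient scheme of \cite[Algorithm 1]{lsss}, which projects only onto $K$. If, in addition, $K$ is compact, concavity bounds the left-hand side of \eqref{eq:tol} by
\[
\max_{x'\in K}\nabla\log h_\alpha(x)^\T(x'-x).
\]
This quantity is continuous where $f(x)<a$ and vanishes at the solutions. It provides a stopping test that does not involve the disagreement constraints. Our bounds count scalarized problems, and we make no claim on the number of iterations within each of them.
\end{remark}

\end{document}
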